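\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}

\title{\textbf{Period Doubling, Chaos and Collapse in Doubly Adaptive Reweighting for Longitudinal Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
Doubly adaptive robust regression (DAR-R) for linear mixed models scales its residual and leverage weights by a Kolmogorov discrepancy that is recomputed at every iteration. We ask whether this feedback loop converges when the data are perfectly clean. With bisquare weights, $p$ covariates, $q$ random effects, $T$ visits per subject and leverage constant $c_2$, we prove that the rescaled variance estimate follows the logistic map in the form $y\mapsto 1-\mu y^2$, where $\mu=qp^2/(\pi\mathrm e\,c_2^2T)$. The one-step error is a negative power of $T$, uniformly over iterations, and the results cover every sufficiently large fixed $T$. The iteration is stable for $\mu<3/4$. It fails to converge for an open dense set of $\mu\in(3/4,2)$, has limit cycles of every period, and is chaotic between the Feigenbaum point and $2$. For $\mu>2$, even when started at the true parameters, it permanently gives weight zero to essentially the whole sample after $O(\log\log T)$ steps. We also find the threshold for Huber weights, and show that changing one divisor in the variance update removes the cascade.
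\end{abstract}

\section{Introduction}

Robust fits of linear mixed-effects models \citep{laird1982} are usually computed by iterative reweighting. Convergence arguments for such schemes rest on a criterion that improves at each step, as for M-estimators \citep{huber2009} and the EM algorithm \citep{wu1983}. When the tuning constant is itself recomputed from the current fit, no such criterion need exist.

Much is known about tuning from the data once. \citet{gervini2002} obtain full efficiency with a cutoff chosen by comparing the absolute residuals with a normal reference, and \citet{daehlen2026} study the asymptotic effect of data-driven tuning in general. Results on iterated procedures mostly keep the weight function fixed. \citet{johansen2013} show that the iterated Huber-skip estimator with a re-estimated scale approaches a fixed point, and \citet{lerman2026} establish a sharp phase transition for Tyler's estimator in subspace recovery. Iterated tuning was proposed for divergence estimators by \citet{basak2021}, and \citet[Section~6.3]{roy2026} leave the convergence of such a scheme open.

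The DAR-R method of \citet{wang2026} retunes at every step. A single discrepancy factor, the Kolmogorov distance between the absolute standardized residuals and their normal reference, controls the downweighting of both residuals and leverage points. The theory given for DAR-R assumes that clean observations keep weights bounded away from zero. Those weights, however, determine the scale estimate, which determines the discrepancy factor, which determines the next weights. This raises a basic question: \emph{if there are no outliers at all, does the loop settle down and keep the data?}

The answer depends on one number,
\begin{equation}\label{eq:mu}
\mu=\frac{q\,p^2}{\pi\mathrm e\,c_2^2\,T},
\end{equation}
where $c_2$ is the bisquare constant for leverage. The algorithm updates $p$ fixed effects, $nq$ random effects and the variance components. We show that it nevertheless reduces to the quadratic map $f_\mu(y)=1-\mu y^2$, which is affinely conjugate to the logistic map \citep{may1976} with parameter $1+\sqrt{1+4\mu}$. An accurate pilot starts this map at its critical value $y=1$. Adding irrelevant covariates therefore takes the algorithm from convergence, through period doubling and chaos, to rejection of the sample.

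We make three contributions. First, we prove the reduction for the full sample algorithm, including the penalized step and the nonsmooth Kolmogorov statistic. Second, we obtain conclusions over an infinite horizon on a single data set: exact limit cycles, chaotic itineraries, and collapse at the sharp threshold $\mu=2$. Third, we treat Huber weights and give a repair. Comparing sample iterates with a deterministic map is a familiar strategy \citep{balakrishnan2017}, and the distortion of residual distributions by many fitted parameters was studied by \citet{mammen1996}. All facts about $f_\mu$ itself are classical. Chaos is also known in multiplicative weights and gradient descent with large step sizes \citep{palaiopanos2017,chen2023}. Here there is no step size, and the bifurcation parameter is the dimension of a correctly specified model. We know of no earlier result of this kind for a robust reweighting algorithm.

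Sections~\ref{sec:method} and~\ref{sec:algo} specify the model and the iteration. Section~\ref{sec:theory} states the results, Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:conc} discusses their scope. Proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Specification}
There are $n$ subjects with $T$ visits each, and $N=nT$. The responses follow
\[
Y_{it}=X_{it}^\top\beta^\star+Z_t^\top b_i^\star+\varepsilon_{it},\qquad X_{it}\in\R^p,\quad Z_t\in\R^q,
\]
or $Y_i=X_i\beta^\star+Zb_i^\star+\varepsilon_i$ in stacked form. No observation is contaminated.

\subsection{Doubly Adaptive Weights}
A \emph{state} is a tuple $\vartheta=(\beta,b_1,\dots,b_n,D,\sigma^2)$, with residuals $e_{it}=Y_{it}-X_{it}^\top\beta-Z_t^\top b_i$. Let $F$ be the distribution function of $|N(0,1)|$. The discrepancy factor of \citet{wang2026} is
\[
\delta=\sup_{u\ge0}\Big|\frac1N\#\{(i,t):|e_{it}|\le\sigma u\}-F(u)\Big|.
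\]
The leverage scores $d_{it}^2=(X_{it}-\tilde\ell)^\top\tilde\Sigma^{-1}(X_{it}-\tilde\ell)$ use a location and scatter $(\tilde\ell,\tilde\Sigma)$ computed once from the covariates. For fixed constants $c_1,c_2>0$, the weights are
\begin{equation}\label{eq:w}
w_{it}=\phi\Big(\frac{\delta|e_{it}|}{c_1\sigma}\Big)\,\phi\Big(\frac{\delta d_{it}^2}{c_2}\Big).
\end{equation}
\citet{wang2026} suggest the bisquare $\phi(u)=(1-u^2)_+^2$ and the Huber weight $\phi(u)=\min(1,1/u)$. We use the bisquare except in Proposition~\ref{prop:huber}. If $\sigma=0$, we set $\delta=1$ and all weights to zero.

\section{Computation}\label{sec:algo}

\subsection{Algorithm}
We study the version of the algorithm implemented in Section~3.3 of \citet{wang2026}, run without early stopping. One step $\vartheta\mapsto\vartheta^+$ forms $W_i=\mathrm{diag}(w_{i1},\dots,w_{iT})$ from \eqref{eq:w} and computes
\begin{align}
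V_i&=(Z^\top W_iZ+D^{-1})^{-1},\qquad b_i^+=V_iZ^\top W_i(Y_i-X_i\beta),\label{eq:b}\\
D^+&=\frac1n\sum_i\big(b_i^+b_i^{+\top}+V_i\big),\label{eq:D}\\
\sigma_+^2&=\frac1N\sum_i\Big\{\|W_i^{1/2}(Y_i-X_i\beta-Zb_i^+)\|^2+\Tr(W_iZV_iZ^\top)\Big\}.\label{eq:s}
\end{align}
It then takes $\beta^+$ to be any stationary point of
\begin{equation}\label{eq:beta}
\beta\mapsto\frac1N\sum_i\|W_i^{1/2}(Y_i-Zb_i^+-X_i\beta)\|^2+\sum_{j=1}^p p_\lambda(|\beta_j|).
\end{equation}
The iterates are $\vartheta_0,\vartheta_1,\dots$, where $\vartheta_0$ is the pilot.

\subsection{The Feedback Loop}
The following heuristic explains \eqref{eq:mu}. Predicting the random effects shrinks the residual variance from $1$ to about $s^2=1-q/T$. Measure the scale estimate against this value by writing
\begin{equation}\label{eq:y}
\sigma^2=s^2+\frac qT\,y .
\end{equation}
The true variance corresponds to $y=1$. The mismatch of scales gives $\delta\approx\kappa q|y|/T$, where
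\[
\kappa=\max_{u\ge0}\tfrac12uF'(u)=(2\pi\mathrm e)^{-1/2}.
\]
Every leverage score is close to $p$, so every weight is close to $1-2(p\delta/c_2)^2$. Since \eqref{eq:s} divides by $N$, the new variance is close to this common weight. In the coordinate \eqref{eq:y}, this says $y^+\approx1-\mu y^2$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation and Assumptions}
Norms are Euclidean or operator norms, and $C_0$ is a fixed constant. Write $y_k$ and $\delta_k$ for the values of $y$ and $\delta$ at $\vartheta_k$, and $f_\mu^k$ for the $k$th iterate of $f_\mu$. A cycle of minimal period $m$ is \emph{attracting} if $|(f_\mu^m)'|<1$ on it.

\begin{assumption}\label{a1}\textbf{Clean Gaussian data.}
The variables $X_{it}\sim N(0,\Sigma)$, $b_i^\star\sim N(0,D^\star)$ and $\varepsilon_{it}\sim N(0,1)$ are independent. The number $q\ge1$ and the matrix $D^\star\succ0$ are fixed. The $Z_t$ are nonrandom with $\|Z_t\|\le C_0$, and the eigenvalues of $\Sigma$ and $Z^\top Z/T$ lie in $[1/C_0,C_0]$.
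\end{assumption}

\begin{assumption}\label{a2}\textbf{Growth regime.}
As $n\to\infty$, we have $p\ge T^{1/3}$ and $T^{5/2}p\,(N^{-1}+\lambda^2)\to0$.
\end{assumption}

\begin{assumption}\label{a3}\textbf{Penalty.}
The function $x\mapsto p_\lambda(|x|)$ is nonnegative, $\lambda$-Lipschitz and zero at $0$.
\end{assumption}

\begin{assumption}\label{a4}\textbf{Pilot.}
With probability tending to one,
\[
\|\tilde\ell\|+\|\tilde\Sigma-\Sigma\|+\|D_0-D^\star\|\le T^{-1/8},\qquad\|\beta_0-\beta^\star\|\le T^{-5/4}.
\]
The pilot random effects are given by \eqref{eq:b} at $(\beta_0,D_0)$ with $W_i=I$. We call the pilot \emph{accurate} if also $|\sigma_0^2-1|\le T^{-5/4}$.
\end{assumption}

\begin{assumption}\label{a5}\textbf{Convexity (used only where stated).}
The function $p_\lambda(|x|)+\alpha x^2$ is convex for some $\alpha\le\lambda_{\min}(\Sigma)-1/C_0$.
\end{assumption}

\noindent\textbf{Remark.}
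We take unit error variance because the unweighted updates \eqref{eq:b}--\eqref{eq:s} are then correctly scaled. The number of visits may stay fixed. In that case Assumption~\ref{a4} only asks for consistency, and Assumption~\ref{a2} with $\lambda\asymp\sqrt{\log p/N}$ allows $p\log p=o(N)$. The true parameters always give an accurate pilot. Assumption~\ref{a3} covers SCAD, MCP, the lasso and no penalty. Assumption~\ref{a5} holds, for example, for SCAD with shape parameter $3.7$ and AR(1) covariates with correlation $0.5$. No sparsity is needed.

\medskip
Assumptions~\ref{a1}--\ref{a4} are in force throughout. Each result asserts that there is a $T_0$ such that, if $T\ge T_0$, its conclusions hold on one event whose probability tends to one as $n\to\infty$. The constants $T_0,C,c,c_*>0$ depend only on $q,D^\star,C_0,c_1,c_2$ and the quantities fixed in the statement. They do not depend on the iteration number.

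\subsection{Theoretical Results}

\begin{theorem}[Reduction to the quadratic map]\label{thm:map}
Fix $K\ge2$ and let $\mu\le K$. For every pilot variance and every $k\ge0$ such that $|y_0|,\dots,|y_k|\le K$,
\[
\big|y_{k+1}-(1-\mu y_k^2)\big|+\Big|\frac{T\delta_k}{\kappa q}-|y_k|\Big|\le CT^{-1/11}.
\]
Moreover, $\|\beta_{k+1}-\beta^\star\|\le CT^{-11/10}$, and all but a fraction $T^{-10}$ of the weights computed from $\vartheta_k$ are at least $1-C/T$.
\end{theorem}

\begin{remark}
The limiting map does not involve $\beta^\star$, $D^\star$, $\Sigma$, the visit times, the penalty or the residual constant $c_1$.
\end{remark}

\begin{theorem}[Convergence and cycles]\label{thm:cycles}
Fix $\mu_*\in(0,2)$. Let the pilot be accurate and let $|\mu-\mu_*|\le c_*$.
\begin{enumerate}[label=(\alph*)]
\item For all $k$, $|y_k|\le1+CT^{-1/11}$. Thus Theorem~\ref{thm:map} applies at every step.
\item If $f_{\mu_*}$ has an attracting cycle of minimal period $m$, then
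\[
\sup_{k\ge0}|y_k-f_{\mu_*}^k(1)|\le C\big(T^{-1/11}+|\mu-\mu_*|\big).
\]
If in addition Assumption~\ref{a5} holds and $n\le T^{C_0}$, the full state $\vartheta_k$ converges geometrically to a periodic orbit of the algorithm with minimal period $m$.
\item Let $\mu_b=1.5436\ldots$ be the real root of $\mu^3-2\mu^2+2\mu-2$. Suppose that $\mu_*>3/4$, and that either $\mu_*<\mu_b$ or $f_{\mu_*}$ has an attracting cycle. Then the algorithm does not converge:
\[
\limsup_{k\to\infty}|\sigma_{k+1}^2-\sigma_k^2|\ge c/T.
\]
These values of $\mu_*$ form an open dense subset of $(3/4,2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The period is $1$ for $\mu_*<3/4$ and $2$ for $3/4<\mu_*<5/4$, and every period occurs for some $\mu_*<2$ \citep{demelo1993}. The oscillation in (c) exceeds the sampling error $N^{-1/2}$ of a variance estimate by a factor of order $\sqrt{n/T}\to\infty$. The fixed effects stay close to $\beta^\star$, so a stopping rule based on $\beta$ alone can miss it.
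\end{remark}

\begin{theorem}[Chaos]\label{thm:chaos}
Let Assumption~\ref{a5} hold. Fix $\mu_*\in(\mu_\infty,2)$, where $\mu_\infty=1.4011\ldots$ is the Feigenbaum parameter, and let $|\mu-\mu_*|\le c_*$. There are an integer $m$ and disjoint compact intervals $I_0,I_1\subset[-1,1]$, depending only on $\mu_*$, with the following property. For every sequence $(j_k)_{k\ge0}$ in $\{0,1\}$, some pilot variance $\sigma_0^2\in[1-2q/T,1]$ gives
\[
y_{km}\in I_{j_k}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{remark}
All these itineraries occur on the same data set and with the same $\beta_0$ and $D_0$.
\end{remark}

\begin{theorem}[Collapse]\label{thm:collapse}
Fix $\gamma\in(0,1]$. Let the pilot be accurate and let $\mu\ge2+\gamma$. At every step $k\ge\log_2\log T+C$, all but a fraction $T^{-10}$ of the weights are exactly zero, and $\sigma_{k+1}^2\le3q/T$. If also $p/\log N\to\infty$, then at these steps every weight is zero, $\sigma_{k+1}^2=0$, and \eqref{eq:beta} is minimized by $\beta=0$.
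\end{theorem}

\begin{remark}
By Theorem~\ref{thm:cycles}(a), the constant $2$ is sharp. The critical dimension is $p=c_2\sqrt{2\pi\mathrm e\,T/q}$, however many subjects are observed. The error bounds of \citet{wang2026} assume that most weights stay bounded below (their Assumption~4). Theorem~\ref{thm:collapse} shows that the iteration itself can destroy this property on clean data.
\end{remark}

\begin{proposition}[Huber weights]\label{prop:huber}
Use $\phi(u)=\min(1,1/u)$ and an accurate pilot. Fix $\gamma\in(0,1)$ and put $\nu=\kappa qp/(c_2T)$. The following hold for all but a fraction $T^{-10}$ of the observations. If $\nu\le1-\gamma$, the weights equal one at every step. If $\nu\ge1+\gamma$, the weights in the second step are at most $C/p$.
\end{proposition}

\begin{remark}
The flat top of the Huber weight postpones the transition from $p\asymp\sqrt T$ to $p\asymp T$.
\end{remark}

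\begin{proposition}[Removing the cascade]\label{prop:repair}
Replace the divisor $N$ in \eqref{eq:s} by $\sum_{i,t}w_{it}$. Fix $K\ge2$ and let $\mu\le K$ and $|y_0|\le K$. Then $|y_k-1|\le CT^{-1/10}$ for all $k\ge1$. If Assumption~\ref{a5} holds and $n\le T^{C_0}$, the state converges to a fixed point with contraction factor $O(T^{-1/24})$.
\end{proposition}

\begin{remark}
The new divisor cancels the loss of weight that all observations share. Since $K$ is arbitrary, this covers the periodic and chaotic regimes and any bounded part of the collapse regime.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} solves \eqref{eq:mu} for $p$ at the customary bisquare constant. The entries are leading-order formulas rather than simulation results, and our proofs do not give a practical value of $T_0$.

\begin{table}[h]
\centering
\caption{Dimension $p$ at each transition, for $q=2$ and $c_2=4.685$.}\label{tab}
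\begin{tabular}{ccccc}
\toprule
$T$ & Period 2 ($\mu=3/4$) & Period 4 ($\mu=5/4$) & Chaos ($\mu=\mu_\infty$) & Collapse ($\mu=2$)\\
\midrule
10 & 26.5 & 34.2 & 36.2 & 43.3\\
20 & 37.5 & 48.4 & 51.2 & 61.2\\
50 & 59.3 & 76.5 & 81.0 & 96.8\\
\bottomrule
\end{tabular}
\end{table}

The simulation design of \citet{wang2026} allows a direct calculation. It has $T=5$, $p=200$, $Z_t=(1,t/5)^\top$ and $D^\star=\mathrm{diag}(1,1/4)$. At the true parameters every residual has variance below $0.832$, so the limit of $\delta_0$ as $n\to\infty$ exceeds $F(0.832^{-1/2})-F(1)>0.044$. With $c_2=4.685$, a nonzero bisquare weight then requires $d_{it}^2<107$, which has probability below $10^{-6}$ under $\chi^2_{200}$. That paper does not report its weight function or constants, so this calculation concerns the customary choice only.

\section{Conclusion}\label{sec:conc}

On clean data, DAR-R reads the shrinkage of its own residuals as evidence of contamination. The leverage score multiplies this signal by the dimension, and the variance update feeds it back. The result is the quadratic map, with loss of convergence at $\mu=3/4$ and loss of the sample at $\mu=2$.

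Our results concern balanced Gaussian designs with sufficiently many visits and many more subjects. Exact convergence to a fixed point or cycle is proved only when $n$ is polynomial in $T$. For fixed $T$ we prove uniform tracking, nonconvergence, chaos and collapse. We have not treated a reference distribution corrected for shrinkage, in which case sampling noise would drive the loop, or contaminated data.

\newpage
\appendix
\section*{Proofs}

Throughout, $T\ge T_0$ and $n$ is large. We write $\tO(x)$ for a quantity bounded by $Cx\log^CT$, and $\|v\|_N^2=N^{-1}\sum_{i,t}v_{it}^2$. Symbols without a subject index are stacked over subjects. The matrix $H$ is the orthogonal projection onto the column space of $Z$, and it acts on stacked vectors subject by subject. For a given state, put
\[
\Delta=\beta-\beta^\star,\qquad a=\sigma^2-s^2=qy/T,\qquad z=p\delta/c_2 .
\]

The reference fit is the unweighted prediction at the true parameters:
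\[
U_i=Zb_i^\star+\varepsilon_i,\quad V^\circ=\{Z^\top Z+(D^\star)^{-1}\}^{-1},\quad b_i^\circ=V^\circ Z^\top U_i,\quad e_i^\circ=U_i-Zb_i^\circ .
\]
These quantities are independent of $X$. By the Woodbury identity and the normal equations,
\begin{equation}\label{eq:ref}
e_i^\circ\sim N(0,I-ZV^\circ Z^\top),\qquad b_i^\circ\sim N(0,D^\star-V^\circ),\qquad Z^\top e_i^\circ=(D^\star)^{-1}b_i^\circ .
\end{equation}
The numbers $h_t=Z_t^\top V^\circ Z_t$ are $O(1/T)$ and sum to $q+O(1/T)$.

Call subject $i$ \emph{good} if
\[
\|b_i^\circ\|\le\log T,\qquad\max_t|e_{it}^\circ|\le\log T,\qquad\max_t|X_{it}^\top\Sigma^{-1}X_{it}/p-1|\le T^{-1/8},
\]
and \emph{bad} otherwise. On the event in Assumption~\ref{a4}, good subjects have $\|X_{it}\|\le C\sqrt p$ and $l_{it}:=d_{it}^2/p=1+O(T^{-1/8})$.

We repeatedly use two facts about \eqref{eq:b}:
\begin{equation}\label{eq:opt}
\begin{gathered}
b_i^+\text{ minimizes }\ b\mapsto\|W_i^{1/2}(U_i-X_i\Delta-Zb)\|^2+b^\top D^{-1}b,\\
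\Tr(W_iZV_iZ^\top)=q-\Tr(V_iD^{-1})\in[0,q].
\end{gathered}
\end{equation}

\subsection*{A.1. Auxiliary Lemmas}

\begin{lemma}[A typical sample]\label{lem:event}
With probability tending to one, the following hold.
\begin{enumerate}[label=\textnormal{(E\arabic*)}]
\item $n^{-1}\sum_{i\ \mathrm{bad}}(1+\|U_i\|^2)\le T^{-10}$.
\item $\|X^\top X/N-\Sigma\|\le1/T$ and $\|HX\|^2\le CN/T$. Every submatrix $X_I$ with at most $2NT^{-3/2}$ rows has $\|X_I\|^2\le CNT^{-3/2}\log T$.
\item $\|X^\top e^\circ\|/N+|\|e^\circ\|_N^2-s^2|\le T^{-5/4}$ and $\|n^{-1}\sum_ib_i^\circ b_i^{\circ\top}-D^\star\|\le T^{-1/2}$.
\item $\sup_u|N^{-1}\#\{|e_{it}^\circ|\le u\}-F(u/s)|\le T^{-5/4}$.
\item For every state and every $u\ge0$, $N^{-1}\#\{|e_{it}|\le u\}\le F(u)+CT^{-1/2}$.
\item If $n\le T^{C_0}$, all subjects are good and $\|N^{-1}\sum_{i,t}l_{it}^2X_{it}e_{it}^\circ\|\le1/T$.
\end{enumerate}
\end{lemma}

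\begin{proof}
Assumption~\ref{a2} gives $\sqrt{p/N}=o(T^{-5/4})$ and $n/(pT^{3/2})\to\infty$.

Since $p\ge T^{1/3}$, Gaussian and chi-square tail bounds show that a subject is bad with probability at most $\exp(-c\log^2T)$. By Cauchy--Schwarz, the independent variables $(1+\|U_i\|^2)\mathbf 1\{i\text{ bad}\}$ have second moment at most $T^{-24}$. Chebyshev's inequality gives (E1).

The first part of (E2) is the usual bound for a sample covariance matrix. A $k\times p$ matrix with independent $N(0,\Sigma)$ rows has norm at most $C(\sqrt k+\sqrt p+x)$ with probability at least $1-2\exp(-x^2)$; see \citet[Chapter~4]{vershynin2018} for both facts. For $HX$, take $k=nq$ and $x=\sqrt n$. For $X_I$, take $k=\lfloor2NT^{-3/2}\rfloor\ge p$ and $x=C\sqrt{k\log T}$, and sum over the at most $(\mathrm eN/k)^k$ sets of $k$ rows.

Statement (E3) follows from \eqref{eq:ref} and Chebyshev's inequality. The three fluctuations have orders $\sqrt{p/N}$, $N^{-1/2}$ and $n^{-1/2}$, and the biases are $0$, $O(T^{-2})$ and $O(1/T)$.

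For (E4), the mean of the empirical distribution function is $T^{-1}\sum_tF(u/\sqrt{1-h_t})$. By Taylor's theorem in the variance, this is $F(u/s)+O(T^{-2})$ uniformly in $u$. We use the following case of \citet[Theorem~1]{chen2015}: if a centered Gaussian vector $\xi$ has covariance $\Gamma\preceq2\,\mathrm{diag}(\Gamma)$, then $\E\prod_jg_j(\xi_j)\le\prod_j\{\E g_j(\xi_j)^2\}^{1/2}$ for nonnegative $g_j$. This applies to $e^\circ$. Together with Hoeffding's lemma, it bounds the probability of a deviation $x$ at a fixed $u$ by $2\exp(-Nx^2)$. Take $x=T^{-5/4}/4$, apply a union bound over $O(T^{5/4})$ quantiles, and interpolate by monotonicity. The failure probability vanishes because $NT^{-5/2}/\log T\to\infty$.

For (E5), condition on $X$ and the $b_i^\star$. The residuals of any state have the form $\varepsilon_{it}-v_{it}$, where $v$ lies in a linear space of dimension at most $p+nq\le Cn$. The sets $\{(i,t,x):|x-v_{it}|\le u\}$ therefore form a VC class of dimension $O(n)$. Symmetrization and chaining \citep[Section~8.3]{vershynin2018}, which need only independence, bound the expected uniform deviation by $C\sqrt{n/N}=CT^{-1/2}$. The bounded differences inequality gives the same order with probability tending to one. Finally, $\Prob(|\varepsilon_{it}-v_{it}|\le u)\le F(u)$ for fixed $v$.

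For (E6), $n\exp(-c\log^2T)\to0$, so all subjects are good. Conditionally on covariates with $\max l_{it}\le2$ and $\max\|X_{it}\|\le C\sqrt p$, the stated average has mean square at most $Cp/N$.
\end{proof}

From now on we work on the intersection of these events with the event in Assumption~\ref{a4}. We note one consequence of (E2). For every vector $v$,
\begin{equation}\label{eq:count}
\begin{aligned}
\#\{i:\|X_iv\|>\sqrt T\,\|v\|\log T\}&\le nT^{-3/2},\\
\#\{(i,t):|X_{it}^\top v|>\|v\|\log T\}&\le NT^{-3/2}.
\end{aligned}
\end{equation}
Otherwise some set $I$ of at most $2NT^{-3/2}$ rows would have $\|X_I\|^2>NT^{-3/2}\log^2T$.

For $\eta\in[1/T,1]$, let $\cN(\eta)$ be the set of states satisfying:
\begin{enumerate}[label=(N\arabic*)]
\item $\sigma^2\in[1/2,2]$, $\ \|D-D^\star\|\le T^{-1/9}$ and $\|\Delta\|\le T^{-1/10}\eta$.
\item $|e_{it}-e_{it}^\circ|\le\sqrt p\,\eta$ for all good subjects, and $|e_{it}-e_{it}^\circ|\le T^{-1/11}\eta$ for all but at most $3NT^{-3/2}$ pairs $(i,t)$.
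\end{enumerate}
These sets are closed and increase with $\eta$.

\begin{lemma}[The discrepancy factor]\label{lem:delta}
On $\cN(\eta)$,
\[
\delta=\kappa|a|+O(a^2+T^{-1/11}\eta)\qquad\text{and}\qquad\delta\ge c|a|-CT^{-1/11}\eta .
\]
\end{lemma}

\begin{proof}
By (N2), (E4) and the Lipschitz property of $F$,
\[
\delta=\sup_u|F(u\sigma/s)-F(u)|+O(T^{-1/11}\eta).
\]
Here $\sigma^2/s^2=1+a/s^2$. The function $x\mapsto F(u\sqrt x)$ has derivative $uF'(u)/2$ at $x=1$, and its second derivative is bounded on $[1/3,3]$ uniformly in $u$. This gives the expansion, because $|a|/T\le a^2+T^{-2}$. Taking $u=1$ gives the lower bound.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $\vartheta\in\cN(\eta)$. Apply \eqref{eq:b}--\eqref{eq:beta} with any weights in $[0,1]$ such that, for some $\bar w\in[9/16,1]$,
\begin{equation}\label{eq:flat}
1-\bar w\le2\eta,\qquad w_{it}=\bar w+O(T^{-1/8}\eta)\quad\text{for good subjects}.
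\end{equation}
Then $\vartheta^+\in\cN(\eta)$ and $\sigma_+^2=\bar w+O(T^{-1/10}\eta)$.

The bisquare weights satisfy \eqref{eq:flat} with $\bar w=(1-z^2)^2$ whenever $z^2\le\min(\eta,1/4)$. Every pilot with $\sigma_0^2\in[1/2,2]$ lies in $\cN(1/T)$.
\end{lemma}

\begin{proof}
Put $\rho=T^{-1/8}\eta+T^{-10/9}$, so that $\rho\le2T^{-1/9}\eta$ and $\rho\le2T^{-1/8}$. Let $g_i=Z(b_i^+-b_i^\circ)$.

\emph{Random effects.} By \eqref{eq:b} and \eqref{eq:ref},
\[
b_i^+-b_i^\circ=V_i\big[Z^\top(W_i-\bar wI)e_i^\circ+\{\bar w(D^\star)^{-1}-D^{-1}\}b_i^\circ-Z^\top W_iX_i\Delta\big].
\]
A good subject has $W_i\succeq I/2$, and hence $\|V_i\|\le C/T$. Using $Z^\top=Z^\top H$, we obtain for good subjects
\begin{equation}\label{eq:goodb}
\|b_i^+-b_i^\circ\|\le\tO(\rho)+CT^{-1/2}\big(\|HX_i\Delta\|+T^{-1/8}\|X_i\Delta\|\big).
\end{equation}
By (E2), the mean square of the last term over subjects is $O(T^{-1/4}\|\Delta\|^2)=O(\rho^2)$.

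For any subject, comparison with $b=0$ in \eqref{eq:opt} gives
\[
\|b_i^+\|+\|W_i^{1/2}Zb_i^+\|\le C(\|U_i\|+\|X_i\Delta\|).
\]
Likewise $\|b_i^\circ\|+\|Zb_i^\circ\|+\|e_i^\circ\|\le C\|U_i\|$. By (E1) and (E2),
\[
\frac1n\sum_{i\ \mathrm{bad}}\big(\|U_i\|^2+\|X_i\Delta\|^2\big)\le T^{-10}+\tO(T^{-1/2})\|\Delta\|^2=\tO(\rho^2).
\]
Combining good and bad subjects,
\begin{equation}\label{eq:L2}
\frac1n\sum_i\|b_i^+-b_i^\circ\|^2+\|W^{1/2}g\|_N^2=\tO(\rho^2),\qquad\|(W-\bar wI)e^\circ\|_N=O(\rho).
\end{equation}
Since $V_i\preceq D$ for bad subjects, $n^{-1}\sum_i\|V_i\|\le C/T$. Thus \eqref{eq:D}, \eqref{eq:L2} and (E3) give $\|D^+-D^\star\|=\tO(T^{-1/8})$, which is at most $T^{-1/9}$.

\emph{Fixed effects.} Stationarity in \eqref{eq:beta} and Assumption~\ref{a3} imply
\[
\big\|N^{-1}X^\top W(e^\circ-g-X\Delta^+)\big\|\le\lambda\sqrt p\le T^{-5/4}.
\]
Dropping the bad subjects and using (E2) shows that $X^\top WX/N\succeq cI$. By (E3) and \eqref{eq:L2}, both $X^\top We^\circ/N$ and $X^\top Wg/N$ have norm $\tO(\rho)$. Hence $\|\Delta^+\|=\tO(\rho)$, which is at most $T^{-1/10}\eta$.

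\emph{Residuals.} We have $e^+-e^\circ=-g-X\Delta^+$. For good subjects, \eqref{eq:goodb} yields
\begin{equation}\label{eq:res}
|e_{it}^+-e_{it}^\circ|\le\tO(\rho)+CT^{-1/2}\|X_i\Delta\|+|X_{it}^\top\Delta^+|.
\end{equation}
This is at most $C\sqrt p\,T^{-1/10}\eta\le\sqrt p\,\eta$. Now remove the bad subjects and the two sets in \eqref{eq:count}, with $v=\Delta$ and $v=\Delta^+$ respectively. At most $3NT^{-3/2}$ pairs are removed, and \eqref{eq:res} is $\tO(T^{-1/10}\eta)$ on the rest. This proves (N2). The exceptional pairs of the old state play no role, so they do not accumulate.

\emph{Variance.} The first term of \eqref{eq:s} is
\[
\|W^{1/2}(e^\circ-g-X\Delta)\|_N^2=\bar ws^2+O(T^{-1/10}\eta)
\]
by \eqref{eq:L2}, (E2) and (E3). The second is $q/T+O(T^{-2})$ by \eqref{eq:opt} and (E1). Their sum is $\bar w+O(T^{-1/10}\eta)$, which lies in $[1/2,2]$. This completes (N1).

\emph{Bisquare weights and pilots.} For good subjects $|e_{it}|\le2\sqrt p$, so the first factor of \eqref{eq:w} is $1-O(z^2/p)$. The second is $\phi(zl_{it})=\phi(z)+O(T^{-1/8}z^2)$. This gives \eqref{eq:flat}. For a pilot, (N1) follows from Assumption~\ref{a4}. The derivation of (N2) from \eqref{eq:goodb} and \eqref{eq:res} applies with $W=I$, $\eta=1/T$ and $\Delta^+=\Delta$.
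\end{proof}

For $K\ge2$, put $K'=q(K^3+1)$ and $\cS_K=\{\vartheta\in\cN(K'/T):|y|\le K\}$. Since $\mu=2\kappa^2qp^2/(c_2^2T)$, Lemma~\ref{lem:delta} shows that on $\cS_K$, when $\mu\le K$,
\begin{equation}\label{eq:z}
\delta=\frac{\kappa q}{T}\{|y|+O(T^{-1/11})\},\qquad z^2=\frac{q\mu}{2T}\{y^2+O(T^{-1/11})\}\le\frac{K'}T .
\end{equation}
Thus Lemma~\ref{lem:step} applies on $\cS_K$ with $\eta=K'/T$, and good subjects have weights $1-O(1/T)$.

\begin{lemma}[Comparison of two states]\label{lem:lip}
Let $\mu\le K$ and let Assumption~\ref{a5} hold. The map $\vartheta\mapsto\vartheta^+$ is single-valued and continuous on $\cS_K$. For $\vartheta,\vartheta'\in\cS_K$, write $\partial x=x-x'$ for the difference of any quantity, and put
\[
A=|\partial\sigma^2|,\qquad B=T^{1/3}\|\partial\beta\|+\max_i\|\partial b_i\|+T^{-1/2}\|\partial D\|,\qquad\dist(\vartheta,\vartheta')=A+T^{1/24}B .
\]
If $n\le T^{C_0}$, then
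\[
\dist(\vartheta^+,\vartheta'^+)\le\{\mu(|y|+|y'|)+CT^{-1/24}\}\dist(\vartheta,\vartheta').
\]
\end{lemma}

\begin{proof}
Note that $p\le C\sqrt T$. In terms of order statistics, $\delta$ is the largest of the numbers $|j'/N-F(|e|_{(j)}/\sigma)|$ with $j'\in\{j-1,j\}$. Order statistics are $1$-Lipschitz in the maximum norm, and the derivative of $F(u/\sigma)$ in $\sigma^2$ is at most $\kappa/\sigma^2$ in absolute value. Hence
\begin{equation}\label{eq:dd}
|\partial\delta|\le\kappa(1+C/T)A+C\|\partial e\|_\infty .
\end{equation}
By (E1) and (E2), $X^\top WX/N\succeq\Sigma-(C/T)I$. So \eqref{eq:beta} is strongly convex with modulus bounded below. These two facts give uniqueness and continuity.

Now let $n\le T^{C_0}$. All subjects are good, so $\|\partial e\|_\infty\le CB$ and $\|W-I\|\le C/T$. Put $\bar e_i=Y_i-X_i\beta-Zb_i^+$. By (N1), (N2) and Lemma~\ref{lem:step}, each of $e,\bar e,e^+$ is within $CT^{-3/4}$ of $e^\circ$ in the maximum norm, for both states. Also $\|b_i^+\|=\tO(1)$ by \eqref{eq:goodb}.

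\emph{Weights.} Let $\chi=2\,\partial(z^2)=2(p/c_2)^2(\delta+\delta')\,\partial\delta$. By \eqref{eq:z} and \eqref{eq:dd},
\begin{equation}\label{eq:chi}
|\chi|\le\{\mu(|y|+|y'|)+CT^{-1/11}\}A+CB .
\end{equation}
The argument of the first factor in \eqref{eq:w} is $\tO(1/T)$, and its difference is $\tO(A+B)$. The second factor is $1-2z^2l_{it}^2+z^4l_{it}^4$. Since $|\phi'(u)|\le4u$,
\begin{equation}\label{eq:dw}
\partial w_{it}=-\chi l_{it}^2+\tO(T^{-1})(A+B)=-\chi+O(T^{-1/8})(A+B).
\end{equation}

\emph{Random effects.} Subtracting the normal equations $Z^\top W_i\bar e_i=D^{-1}b_i^+$ for the two states gives
\[
\partial b_i^+=V_i\big\{Z^\top(\partial W_i)\bar e_i'-Z^\top W_iX_i\,\partial\beta-\partial(D^{-1})\,b_i'^+\big\}.
\]
By \eqref{eq:ref}, $\|Z^\top\bar e_i'\|\le CT^{1/4}$. Using the last form of \eqref{eq:dw}, the three terms are $\tO(T^{-1/8})(A+B)$, $O(T^{-1/12})B$ and $\tO(T^{-1/2})B$. Therefore
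\[
\max_i\|\partial b_i^+\|\le CT^{-1/12}(A+B).
\]
The identity $\partial V_i=-V_i\,\partial(V_i^{-1})\,V_i'$ gives $\|\partial V_i\|\le C(A+B)/T$. It follows that $\|\partial D^+\|\le C(A+B)$.

\emph{Fixed effects.} Compare the gradients of the two quadratic losses at $\beta'^+$. Strong convexity gives
\[
\|\partial\beta^+\|\le C\big\|N^{-1}X^\top\{(\partial W)e'^+-W\partial g\}\big\|.
\]
The first term is $O(T^{-3/4})(A+B)$, by the first form of \eqref{eq:dw} and (E6). For the second, $\partial g=H\partial g$ and $\|HWX\|\le C\sqrt{N/T}$. Thus $\|\partial\beta^+\|\le CT^{-1/2}(A+B)$. Altogether, $B^+\le CT^{-1/12}(A+B)$.

\emph{Variance.} By \eqref{eq:s} and \eqref{eq:opt},
\[
\partial\sigma_+^2=\frac1N\sum_{i,t}\big\{(\partial w_{it})\bar e_{it}'^2+w_{it}(\bar e_{it}+\bar e_{it}')\,\partial\bar e_{it}\big\}-\frac1N\sum_i\partial\Tr(V_iD^{-1}).
\]
Here $\|\bar e'\|_N^2=1+O(T^{-3/4})$ and $\|\partial\bar e\|_N\le CT^{-1/12}(A+B)$, and the trace term is $O(1/T)(A+B)$. Hence
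\begin{equation}\label{eq:ds}
\partial\sigma_+^2=-\chi+O(T^{-1/12})(A+B).
\end{equation}
Combine \eqref{eq:chi}, \eqref{eq:ds}, the bound on $B^+$, and $B\le T^{-1/24}\dist(\vartheta,\vartheta')$.
\end{proof}

\begin{lemma}[Irreversible downweighting]\label{lem:trap}
Fix $\omega\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\vartheta\in\cN(1)$ and all weights of good subjects are at most $1-\omega$, then $\sigma_+^2\le1-\omega/2$.
\item There is a constant $\omega'>0$ such that every state with $\sigma^2\le1-\omega/2$ has $\delta\ge\omega'$.
\item Suppose a state with $\sigma^2\le1-\omega/2$ is the output of a step. Then its bisquare weights vanish wherever $d_{it}^2\ge p/4$, and $\sigma_+^2\le3q/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compare $b_i^+$ with $b_i^\circ$ in \eqref{eq:opt}. By (E1)--(E3),
\[
\sigma_+^2\le\|W^{1/2}(e^\circ-X\Delta)\|_N^2+\frac1N\sum_ib_i^{\circ\top}D^{-1}b_i^\circ+\frac qT\le1-\omega+CT^{-1/10}.
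\]

(b) Taking $u=1$ in the definition of $\delta$ and using (E5) gives $\delta\ge F(1)-F(\sigma)-CT^{-1/2}$.

(c) The case $\sigma=0$ is immediate. Otherwise, the first claim follows from $p\omega'/4\ge c_2$, and it covers all good subjects. A nonzero weight requires $|e_{it}|\le c_1\sigma/\delta\le C$. Hence $\|W^{1/2}e\|_N^2\le CT^{-10}$ by (E1). Since the state is the output of a step, \eqref{eq:D} gives $D\succeq n^{-1}\sum_ib_ib_i^\top$, so $\sum_ib_i^\top D^{-1}b_i\le nq$. Comparing $b_i^+$ with $b_i$ in \eqref{eq:opt} yields $\sigma_+^2\le CT^{-10}+2q/T$.
\end{proof}

We also use the following known facts.

\begin{lemma}[The quadratic family]\label{lem:quad}
Let $0<\mu<2$.
\begin{enumerate}[label=(\alph*)]
\item An attracting cycle of $f_\mu$ attracts the critical point $0$, and hence $f_\mu(0)=1$ \textnormal{\citep{demelo1993}}.
\item The parameters with an attracting cycle are open and dense \textnormal{\citep{graczyk1997,lyubich1997}}.
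\item For $\mu>\mu_\infty$, the map $f_\mu$ has positive topological entropy on $[-1,1]$ \textnormal{\citep{demelo1993}}. By \textnormal{\citet{misiurewicz1979}}, there are then an integer $m$ and five nondegenerate compact intervals in $[-1,1]$ with disjoint interiors, each of whose images under $f_\mu^m$ contains all five.
\end{enumerate}
\end{lemma}

\subsection*{A.2. Theorems and Propositions}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
The pilot lies in $\cS_K$ by Lemma~\ref{lem:step}. If $\vartheta_j\in\cS_K$, then \eqref{eq:z} and Lemma~\ref{lem:step} give $\vartheta_{j+1}\in\cN(K'/T)$ and
\[
\sigma_{j+1}^2=1-2z_j^2+z_j^4+O(T^{-11/10})=1-\frac qT\{\mu y_j^2+O(T^{-1/11})\}.
\]
By \eqref{eq:y}, this is the stated recursion. If $|y_{j+1}|\le K$, then $\vartheta_{j+1}\in\cS_K$, and the induction continues with the same constants. The other claims follow from \eqref{eq:z}, (N1), \eqref{eq:flat} and (E1).
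\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
(a) Take $K=2$, and let $\xi=CT^{-1/11}$ be the error in Theorem~\ref{thm:map}. An accurate pilot has $|y_0-1|\le T^{-1/4}\le\xi$. Since $\mu$ is bounded away from $2$, the bound $|y_k|\le1+\xi$ implies
\[
-1\le1-\mu(1+\xi)^2-\xi\le y_{k+1}\le1+\xi .
\]
This proves (a), and it gives the same bound for every $y_0\in[-1,1]$. In both cases all iterates lie in $\cS_2$. With $f=f_{\mu_*}$, they satisfy
\begin{equation}\label{eq:pseudo}
|y_{k+1}-f(y_k)|\le\zeta:=\xi+4|\mu-\mu_*|.
\end{equation}
We can make $\zeta$ as small as needed by the choice of $c_*$ and $T_0$.

(b) By Lemma~\ref{lem:quad}(a), $y_k^*=f^k(1)$ tends to the attracting cycle. Hence there are $\tau>0$, $\theta<1$ and $C_1$ such that
\begin{equation}\label{eq:prod}
\prod_{j=k}^{k+l-1}(2\mu_*|y_j^*|+\tau)\le C_1\theta^l\qquad\text{for all }k,l\ge0 .
\end{equation}
The errors $E_k=|y_k-y_k^*|$ satisfy $E_0\le\zeta$ and $E_{k+1}\le(2\mu_*|y_k^*|+2E_k)E_k+\zeta$. If $2C_1\zeta/(1-\theta)\le\tau$, induction and \eqref{eq:prod} give $E_k\le C_1\zeta/(1-\theta)$ for all $k$.

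Under the additional hypotheses, apply Lemma~\ref{lem:lip} to $\vartheta_k$ and $\vartheta_{k+m}$. For small $\zeta$ and all large $k$, the factor in that lemma is at most $2\mu_*|y_k^*|+\tau$. By \eqref{eq:prod}, $\dist(\vartheta_k,\vartheta_{k+m})$ decays geometrically. Each subsequence $(\vartheta_{k+jm})_{j\ge0}$ therefore converges in the closed set $\cS_2$, and by continuity the limits form a periodic orbit. Their $y$-coordinates are within $C\zeta$ of $m$ distinct points, so the minimal period is $m$.

(c) The fixed points $y_\pm=(-1\pm\sqrt{1+4\mu_*})/(2\mu_*)$ have multipliers $1\mp\sqrt{1+4\mu_*}$. Both are repelling when $\mu_*>3/4$. An attracting cycle then has $m\ge2$, and the first part of (b) gives the claim.

Now let $3/4<\mu_*<\mu_b$. The upper inequality is equivalent to $\mu_*-1<y_+$. Since $(f^2)'(y_+)>1$, we can choose $x$ with $\max(0,\mu_*-1)<x<y_+$ and $f^2(x)<x$. Then
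\[
f([-x,x])=[f(x),1],\qquad f(x)>y_+,\qquad f^2([-x,x])=[1-\mu_*,f^2(x)]\subset(-x,x).
\]
Also $y_1=1-\mu_*+O(\zeta)$. For small $\zeta$, \eqref{eq:pseudo} and induction give $|y_k|\le x$ for odd $k$ and $y_k\ge y_+$ for even $k$. Thus $|\sigma_{k+1}^2-\sigma_k^2|\ge q(y_+-x)/T$ for every $k$. Openness and density follow from Lemma~\ref{lem:quad}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let $f=f_{\mu_*}$, and let $I_0$ and $I_1$ be the second and fourth from the left of the intervals in Lemma~\ref{lem:quad}(c). They are disjoint, and each $f^m(I_j)$ contains $I_0\cup I_1$ in its interior. For $y_0\in[-1,1]$, \eqref{eq:pseudo} gives $|y_{k+m}-f^m(y_k)|\le C\zeta$ for all $k$. By Lemma~\ref{lem:lip}, each $y_k$ is a continuous function of $y_0$.

Put $J_0=I_{j_0}$. Suppose $J_k$ is a compact interval of starting values with $y_{km}(J_k)=I_{j_k}$. For small $\zeta$, the connected set $y_{(k+1)m}(J_k)$ contains points on both sides of $I_0\cup I_1$. Hence $y_{(k+1)m}$ maps some compact subinterval $J_{k+1}\subset J_k$ onto $I_{j_{k+1}}$. Any $y_0\in\bigcap_kJ_k$ has the required itinerary.
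\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Put $\eta_0=1/T$ and $\eta_{k+1}=\max(\eta_k,z_k^2)$. We claim that, up to and including the first $k$ with $z_k^2>\gamma/100$,
\begin{equation}\label{eq:ind}
\vartheta_k\in\cN(\eta_k),\qquad\eta_k\le2|a_k|,\qquad|y_k|\ge1-\gamma/100 .
\end{equation}
This holds at $k=0$. Suppose it holds at $k$ and $z_k^2\le\gamma/100$. The lower bound in Lemma~\ref{lem:delta} gives $|a_k|\le C\delta_k\le C/p$. The expansion in that lemma then gives
\[
2z_k^2=\frac qT\,\mu y_k^2\,\{1+O(T^{-1/11})\},
\]
with a constant that does not depend on $\mu$. As $\mu\ge2$, it follows that $\eta_{k+1}\le3z_k^2$. Lemma~\ref{lem:step} yields $\vartheta_{k+1}\in\cN(\eta_{k+1})$ and
\[
a_{k+1}=\frac qT-2z_k^2\{1-z_k^2/2+O(T^{-1/10})\}.
\]
Therefore $-y_{k+1}\ge R_k-1$, where $R_k=(1-\gamma/100)\mu y_k^2\ge(1-\gamma/100)^3(2+\gamma)\ge2$. So
\begin{equation}\label{eq:grow}
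|y_{k+1}|\ge R_k/2\ge(1+\gamma/3)y_k^2\ge|y_k| .
\end{equation}
The first inequality also gives $|a_{k+1}|\ge z_k^2/2$. This proves \eqref{eq:ind} at $k+1$.

By \eqref{eq:grow}, $(1+\gamma/3)|y_k|\ge(1+\gamma/4)^{2^k}$ during this phase, whereas (N1) forces $|y_k|\le2T$. Hence there is a $k\le\log_2\log T+C$ with $\vartheta_k\in\cN(1)$ and $z_k>\sqrt\gamma/10$. At that step, good subjects have weights at most $\phi(\sqrt\gamma/20)=:1-\omega$. Lemma~\ref{lem:trap}(a) gives $\sigma_{k+1}^2\le1-\omega/2$. Lemma~\ref{lem:trap}(c) then applies at every later step, and together with (E1) it proves the first assertion.

If $p/\log N\to\infty$, the bound $\Prob(\chi_p^2<p/2)\le\exp(-p/16)$ and Assumption~\ref{a4} give $\min d_{it}^2\ge p/4$ with probability tending to one. All weights then vanish, \eqref{eq:s} is zero, and \eqref{eq:beta} reduces to the penalty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:huber}]
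Consider a state in $\cN(1/T)$ with $y=1+O(T^{-1/10})$, such as the pilot. Lemma~\ref{lem:delta} gives $z=\nu\{1+O(T^{-1/11})\}$. For good subjects, the two arguments in \eqref{eq:w} are $O(z/\sqrt p)$ and $zl_{it}$.

If $\nu\le1-\gamma$, both are below one, so these weights equal one. Lemma~\ref{lem:step} with $\bar w=1$ and $\eta=1/T$ returns a state of the same kind, and induction applies.

If $\nu\ge1+\gamma$, good subjects have weights at most $(1+\gamma/2)^{-1}$ in the first step. Lemma~\ref{lem:trap}(a) and (b) give $\delta_1\ge\omega'$. Their weights in the second step are then at most $c_2/(\omega'd_{it}^2)\le C/p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Only the variance coordinate of the step changes. On $\cS_K$, Lemma~\ref{lem:step}, \eqref{eq:flat} and (E1) show that \eqref{eq:s} and $N^{-1}\sum w_{it}$ both equal $\bar w+O(T^{-11/10})$. Their ratio is $1+O(T^{-11/10})$. Thus $y^+=1+O(T^{-1/10})$, and $\cS_K$ is invariant.

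Under the additional hypotheses, \eqref{eq:ds} and \eqref{eq:dw} show that the numerator and the denominator both have difference $-\chi+O(T^{-1/12})(A+B)$ between two states. Both are $1+O(1/T)$, so the difference of their ratios is $O(T^{-1/12})(A+B)$. The bound on $B^+$ is unchanged. The step is therefore a contraction of the closed set $\cS_K$ with factor $O(T^{-1/24})$.
\end{proof}

\end{document}
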